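\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\concept}[1]{``\textit{#1}''}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\Ver}{\mathsf{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inter}{int}

\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Co}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}

\title{Which model reductions persist?\\ A converse theorem for asymptotic phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

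\begin{abstract}
Let $P$ be a $\C^m$ surjective submersion with connected fibers, $1\le m<\infty$, which semi-conjugates a smooth dissipative flow to a flow of lower positive dimension. Call $P$ persistent if every smooth, $\C^1$-small perturbation of the vector field has, on a trapping region, a $\C^m$ reduction whose fibers have nearby tangent planes. We prove that $P$ is persistent if and only if its fibers are uniformly contracted, dominated, and bunched of order $m$ over the attractor. No invariant manifold, hyperbolicity, or uniqueness is assumed. If the reduced state space is compact, the persistent reductions are exactly the asymptotic phase maps of $m$-center bunched, normally attracting invariant manifolds, and the only ones that persist in class $\C^\infty$ are the phase maps of hyperbolic limit cycles.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

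A simple model of a complicated system is of little use if it depends on knowing the complicated system exactly. In biomechanics and robotics the two models are called a \concept{template} and an \concept{anchor} \cite{FK}. Kvalheim and Revzen \cite{KR} formalize the passage from anchor to template as a \concept{model reduction}: a surjection $P:\B\to\M$ satisfying
\[
P\circ\phi_t=\psi_t\circ P,
\]
where $\phi$ is the flow of the anchor's vector field $f$ and $\psi$ is the flow of the template. Quotients by symmetries, conserved quantities, Koopman eigenfunctions, exact lumpings \cite{HA}, and invariant spectral foliations \cite{Sz} all solve this equation.

The construction in \cite{KR} gives solutions of a special kind. The template is embedded as a \concept{normally attracting invariant manifold} (NAIM), and $P$ is its \concept{asymptotic phase}. If attraction is fast enough, such a reduction survives smooth, $\C^1$-small perturbations of $f$, and its fibers move only slightly.

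In \S 2.3 of that paper it is further asserted that all robust reductions to compact manifolds are of this kind. The evidence offered is Ma\~n\'e's theorem that persistent invariant manifolds are normally hyperbolic \cite{M78}. That theorem starts from an isolated invariant \textit{submanifold}, whereas a reduction is a \textit{quotient}. It need not have an invariant section, and its fibers may contain oscillations, instabilities, or chaos. Ma\~n\'e's theorem therefore does not say which reductions are robust.

We answer that question for smooth dissipative flows and for submersions with connected fibers. Robustness has the following meaning. Here $K\subseteq\B$ is a trapping region for $f$, $\phi^h$ is the flow of a vector field $h$, and $\gap(W',W)$ is the sine of the largest angle between a vector of $W'$ and the subspace $W$.

\begin{Def}\label{def:persist}
Let $1\le m\le\infty$. A \concept{$\C^m$ reduction} of a vector field $h$ pointing into $K$ is a $\C^m$ submersion $P'$ from $\inter K$ to any manifold of dimension $\dim\M$ such that
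\[
P'(x)=P'(y)\ \Longrightarrow\ \forall t\ge0:\ P'(\phi^h_t(x))=P'(\phi^h_t(y)).
\]
It is \concept{$\varepsilon$-close} to $P$ if $\gap(\ker\D P'_x,\ker\D P_x)<\varepsilon$ for all $x\in\inter K$. We call $P$ \concept{$\C^m$-persistent} if for every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that every $\C^\infty$ vector field $h$ with $\|h-f\|_{\C^1(K)}<\delta(\varepsilon)$ has a $\C^m$ reduction which is $\varepsilon$-close to $P$.
\end{Def}

The reduced dynamics may change arbitrarily. The map $P'$ need not be unique, and no bound is imposed on its derivatives. Theorem \ref{th:main} shows that for finite $m$ this requirement is equivalent to explicit rate inequalities, and that it forces $P$ to be injective on the attractor. Theorem \ref{th:compact} shows that for compact $\M$ it forces the attractor to be a NAIM with asymptotic phase $P$. This proves the assertion of \cite{KR} in the present setting. It also shows that Fenichel's sufficient condition for $\C^m$ asymptotic phase \cite{F77} is necessary for that smoothness to persist. Theorem \ref{th:infty} treats $m=\infty$.

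Sufficiency of the rate inequalities is essentially classical \cite{F71,F74,F77,HPS}; see \cite{EKR} for the global structure of the phase map and \cite{AM} for attractors that are not manifolds. Our contribution is necessity. The earlier converse results that we know of concern invariant submanifolds \cite{M78}, or invariant laminations under a strengthened notion of stability \cite{Go}. Obstructions at periodic orbits to the smoothness of stable foliations are well known for systems already assumed to be Anosov \cite{Ha,HW,GLR}, and Proposition \ref{prop:bunch} adapts that idea. To pass from periodic orbits to uniform estimates we follow the strategy of Franks \cite{Fr} and Ma\~n\'e \cite{M82}, using Millionshchikov's method of rotations \cite{Mi}.

The main new work is to obtain spectral information at periodic orbits in the first place. The obstruction is not local and linear, since a saddle of a smooth planar flow has local $\C^1$ reductions discarding either of its eigendirections. We use a global argument with time changes to show that unstable directions cannot be discarded. We then use the differentiability of $P'$ to show that a slow direction cannot be discarded while a faster one is retained.

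In \S\ref{sec:results} we state the results. In \S\ref{sec:local} we find the obstructions at equilibria and periodic orbits, and in \S\ref{sec:uniform} we convert them into estimates on the attractor. In \S\ref{sec:bunching} we treat bunching and finish the proofs. Examples are in \S\ref{sec:examples} and limitations are discussed in \S\ref{sec:discussion}. Appendix \ref{app:pert} proves three perturbation lemmas, and Appendix \ref{app:quoted} states the less standard results that we quote.

\section{Persistent reductions and asymptotic phase}\label{sec:results}

\subsection{Assumptions}\label{sec:assumptions}
The following assumptions are in force throughout. \concept{Smooth} means $\C^\infty$.

\subsubsection{The anchor}
$\B$ is a connected smooth $n$-manifold without boundary. We embed it in a Euclidean space and use the induced metric. The vector field $f$ is smooth and complete. It is \concept{dissipative}: there is a compact $n$-dimensional submanifold $K$, with $f$ pointing strictly inward along the possibly empty boundary $\partial K$, which every trajectory eventually enters. The \concept{attractor} is the largest compact invariant set, $\A:=\bigcap_{t\ge0}\phi_t(K)$.

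\subsubsection{The reduction}
$\M$ is a smooth $k$-manifold without boundary, with $0<k<n$. The map $P:\B\to\M$ is a $\C^m$ surjective submersion with connected fibers, and $P\circ\phi_t=\psi_t\circ P$ for a flow $\psi$ on $\M$. The \concept{vertical bundle} $\Ver:=\ker\D P$ is continuous and invariant, of rank $d:=n-k$. We use $\D P$ to identify $\D\psi_t(P(x))$ with the map induced by $\D\phi_t(x)$ on $\T\B/\Ver$, and we measure it in the quotient metric.

\subsection{The main results}

\begin{Th}\label{th:main}
Under the assumptions of \S\ref{sec:assumptions}, let $1\le m<\infty$. Then $P$ is $\C^m$-persistent if and only if there are $C,c>0$ such that for all $x\in\A$, $t\ge0$, and $i\in\{0,m\}$,
\begin{align}
\|\D\phi_t|_{\Ver_x}\|&\le Ce^{-ct},\label{eq:contract}\\
\|\D\phi_t|_{\Ver_x}\|\,\|\D\psi_t(P(x))^{-1}\|\,\|\D\psi_t(P(x))\|^i&\le Ce^{-ct}.\label{eq:bunch}
\end{align}
In that case $P|_\A$ is injective, and any two trajectories starting in the same fiber converge to each other exponentially.
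\end{Th}

We call \eqref{eq:bunch} \concept{domination} when $i=0$ and \concept{bunching} when $i=m$.

A compact invariant $\C^1$ submanifold $\A$ is a NAIM if there is a continuous invariant splitting $\T\B|_\A=\T\A\oplus E^s$ for which \eqref{eq:contract} and domination hold with $E^s$ in place of $\Ver$ and $\D\phi_t|_{\T\A}$ in place of $\D\psi_t$. It is \concept{$m$-center bunched} if bunching holds as well. Its asymptotic phase sends the strong stable manifold of each $q\in\A$ to $q$ \cite{F74,HPS}.

\begin{Th}\label{th:compact}
Under the assumptions of \S\ref{sec:assumptions}, let $1\le m<\infty$ and let $\M$ be compact. Then $P$ is $\C^m$-persistent if and only if $\A$ is an $m$-center bunched NAIM, $P|_\A:\A\to\M$ is a $\C^1$ diffeomorphism, and $(P|_\A)^{-1}\circ P$ is the asymptotic phase of $\A$.
\end{Th}

\begin{Th}\label{th:infty}
Under the assumptions of \S\ref{sec:assumptions}, let $m=\infty$. Then $P$ is $\C^\infty$-persistent if and only if \eqref{eq:contract} and domination hold and $\A$ is a single hyperbolic attracting equilibrium or periodic orbit. For compact $\M$, this means that $\A$ is a hyperbolic limit cycle and that $P$ is its asymptotic phase, up to identifying $\A$ with $\M$.
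\end{Th}

\subsection{Implications for model reduction}
By Theorem \ref{th:main}, a persistent reduction discards only transients: the dynamics on $\A$ are conjugate to the reduced dynamics on $P(\A)$. The following consequences are proved in \S\ref{sec:proofs}.

\begin{Co}\label{co:proper}
If $P$ is proper, it is not $\C^1$-persistent. This applies whenever $\B$ is compact, and whenever $P$ is the quotient by a free action of a compact connected symmetry group.
\end{Co}

\begin{Co}\label{co:chain}
Let $P_1$ and $P_2$ be $\C^1$-persistent reductions of $f$ as in \S\ref{sec:assumptions}, onto manifolds of dimensions $k_1\le k_2$. Then each fiber of $P_2$ lies in a fiber of $P_1$. Up to relabeling of fibers, the persistent reductions therefore form a chain with at most one member in each dimension.
\end{Co}

\section{Obstructions at equilibria and periodic orbits}\label{sec:local}

\subsection{The setup}
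In this section $h$ is a smooth vector field pointing into $K$, and $\phi$ denotes its flow. A \concept{critical element} $\gamma\subset K$ is an equilibrium or a periodic orbit. Fix $p\in\gamma$. Let $T$ be the minimal period, or a small positive number if $\gamma$ is an equilibrium, and put $L:=\D\phi_T(p)$. The \concept{exponents} of $\gamma$ are the numbers $T^{-1}\log\rho$, where $\rho$ runs over the moduli of the eigenvalues of $L$, with multiplicity.

We call $\gamma$ \concept{simple} if it is hyperbolic and $L$ has $n$ distinct eigenvalues. Then $\T_p\B=E^s\oplus\R h(p)\oplus E^u$, where the middle term vanishes for an equilibrium. This splits further into minimal invariant subspaces of dimension one or two, which we call \concept{blocks}. Each block $E$ has a modulus and a spectral projection $\pi_E$. Every invariant subspace is a sum of blocks, so there are finitely many of them. We measure lengths in $\T_p\B$ with an inner product making the blocks orthogonal and $L$ conformal on each. Gaps and angles always refer to the original metric.

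We call a simple $\gamma$ \concept{linear} if there is a smooth chart $\chi$, defined near $0\in\T_p\B$, with
\[
\chi(0)=p,\qquad \D\chi_0=I,\qquad \phi_T\circ\chi=\chi\circ L,
\]
in which $h$ is linear if $\gamma$ is an equilibrium and constant if $\gamma$ is periodic.

\begin{Lem}\label{lem:linear}
A simple critical element can be made linear by an arbitrarily $\C^1$-small smooth perturbation which changes neither $h$ nor $\D h$ along $\gamma$.
\end{Lem}
\begin{proof}
The linearized flow generates a vector field on the total space of the bundle $E^s\oplus E^u$ over $\gamma$. Its image $\hat h$ under the exponential map has the same $1$-jet as $h$ along $\gamma$. Interpolating between $\hat h$ and $h$ in a tube of radius $r$ changes $h$ by $O(r)$ in $\C^1$. For an equilibrium take $\chi=\exp_p$. For a periodic orbit take $\chi(\theta h(p)+w)=\phi_\theta(\exp_pw)$ for $w\in E^s\oplus E^u$, using the new flow.
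\end{proof}

Let $\gamma$ be linear and let $P'$ be a $\C^m$ reduction of $h$. Local sections of $P'$ show that it induces a $\C^m$ semiflow $\psi'$ on its image, and hence that $\ker\D P'$ is invariant. Put $V_0:=\ker\D P'_p$, and let $H_0\ne0$ be the sum of the blocks not contained in $V_0$. Near $0$ define
\[
R:=(P'\circ\chi|_{H_0})^{-1}\circ P'\circ\chi .
\]
This $\C^m$ map takes values in $H_0$, has the same local fibers as $P'\circ\chi$, and satisfies
\begin{equation}\label{eq:R}
R|_{H_0}=\mathrm{id},\qquad \ker\D R_0=V_0,\qquad R\circ L=L\circ R .
\end{equation}
The last identity holds because $P'\chi(Lw)=\psi'_TP'\chi(w)=\psi'_TP'\chi(Rw)=P'\chi(LRw)$.

If $h(p)\notin V_0$, then $P'(\gamma)$ is a periodic orbit of $\psi'$. If $h(p)\in V_0$, which includes the case of an equilibrium, then $P'(\gamma)$ is a fixed point. In the coordinates $H_0$, the derivative of $\psi'_t$ at this fixed point is $e^{tG}$ for some $G$ with $e^{TG}=L|_{H_0}$. Since $G$ commutes with $L|_{H_0}$, it preserves each block of $H_0$. On a block of modulus $\rho$ it is conformal, with factor at least $|\log\rho|/T$.

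\subsection{Consequences of differentiability}
Differentiability at $p$ determines vertical directions at certain points away from $p$. The argument is of the type used to prove uniqueness of Koopman eigenfunctions \cite{KR21}.

\begin{Lem}\label{lem:rigid}
Let $E\subseteq H_0$ be a block of modulus $\rho$, and let $z\in E$ be small.
\begin{enumerate}
\item If $\rho<1$ is the least modulus in $H_0$, then $V_0\cap E^s\subseteq\ker\D R_z$.
\item Let $\gamma$ be periodic with $h(p)\in V_0$. If $\rho<1$ is the least modulus in $H_0$, or $\rho>1$ is the greatest, then $h(p)-Gz\in\ker\D R_z$.
\end{enumerate}
\end{Lem}
\begin{proof}
Let $\rho<1$ be least and let $w\in E^s\oplus\R h(p)$ be small. Then $L^jw$ converges to a fixed point $w_0$ of $L$, and $\D R_{w_0}$ commutes with $L$. Since $\|L^{-j}|_{H_0}\|=\rho^{-j}$, equation \eqref{eq:R} gives
\[
R(w+z)-R(w)=L^{-j}\left[\D R_{w_0}L^jz+o(\rho^j)\right]=\D R_{w_0}z+o(1).
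\]
Thus $R(w+z)=R(w)+\D R_{w_0}z$. For $w\in E^s$ this reads $R(w+z)=R(w)+z$, and differentiating at $w=0$ proves the first claim. If $h(p)\in V_0$ and $w=\theta h(p)$ with $\theta\ge0$, it reads $R(\theta h(p)+z)=e^{\theta G}z$. Hence $\D R_zh(p)=Gz=\D R_zGz$. When $\rho>1$ is greatest, make the same computation with $L^{-1}$ in place of $L$.
\end{proof}

\subsection{Unstable directions cannot be discarded}

\begin{Lem}\label{lem:unstable}
Let $\gamma$ be linear, and let $U\subset\inter K$ be a compact neighborhood of $\gamma$ whose maximal invariant set is $\gamma$. Arbitrarily $\C^1$-close to $h$ there is a smooth vector field, equal to $h$ on $U$, all of whose $\C^1$ reductions satisfy $V_0\cap E^u=0$.
\end{Lem}

\begin{proof}
\textit{Step 1: a family of time changes.}
We may assume that $W^u(\gamma)$ and $W^s(\gamma)$ are transverse, because the Kupka--Smale argument \cite[Ch.~3]{PdM} works among smooth fields equal to $h$ on $U$. Indeed, fix compact local invariant manifolds in $U$. For each $j$, transversality of $\phi_j(W^u_{\rm loc})$ and $W^s_{\rm loc}$ is an open condition. It is dense by parametric transversality, since every homoclinic orbit leaves $U$, and a perturbation there can move its endpoint in any direction. Now apply Baire's theorem. Consequently $\gamma$ has at most countably many homoclinic orbits, and none if it is an equilibrium.

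Choose a smooth $b\ge0$ vanishing exactly on $U$, and put $h_s:=h/(1+sb)$ for small $s>0$. These fields have the same orbits. They share the compact invariant set $\A_h:=\bigcap_{t\ge0}\phi_t(K)\subset\inter K$, which contains $W^u(\gamma)$.

Suppose that each $h_s$ has a reduction $P_s$ with $V_0\cap E^u\neq0$. Pass to uncountably many $s$ with the same $V_0$, and let $R_s$ be the corresponding maps \eqref{eq:R}. Embed the targets of the $P_s$ in $\R^{2k+1}$. Since $\C^0(\A_h,\R^{2k+1})$ is separable, there is $s_*$ such that every uniform neighborhood of $P_*:=P_{s_*}|_{\A_h}$ contains $P_s|_{\A_h}$ for uncountably many $s$.

\textit{Step 2: one point lies in the fiber of $p$ for many $s$.}
By \eqref{eq:R}, each $R_s$ maps a neighborhood of $0$ in $E^u$ submersively into $H_0\cap E^u$. The zero set of $R_{s_*}|_{E^u}$ therefore has positive dimension. By Step 1 it contains a small $w\ne0$ such that $x:=\chi(w)\notin W^s(\gamma)$. The map $P_*$ sends the whole orbit of $x$ into $P_*(\gamma)$. The $\omega$-limit set of $x$ is not contained in $U$, so
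\[
N(t):=\int_0^tb(\phi_u(x))\,du\longrightarrow\infty .
\]

Let $Y\subset(H_0\cap E^u)\setminus\{0\}$ be a small compact annulus containing a fundamental domain of $L$; it is empty if $H_0\cap E^u=0$. The map $P_{s_*}\chi$ is injective near $0$ in $H_0$. Also $P_*(\gamma)$ is a point or an embedded circle, which near $P_*(p)$ is the image of $H_0\cap\R h(p)$. Hence $P_*\chi(Y)$ and $P_*(\gamma)$ are disjoint compact sets. For $P_s$ uniformly close to $P_*$, the $P_s$-image of the orbit of $x$ therefore misses $P_s\chi(Y)$.

For such $s$ and large $j$, consider $R_s(L^{-j}w)\in H_0\cap E^u$. If it were nonzero, one of its forward iterates would lie in $Y$, contradicting what we just proved. Thus $\chi(L^{-j}w)$ lies in the fiber of $p$, and $P_s(x)=P_s(p)$. The field $h_s$ takes time $t+sN(t)$ to carry $x$ to $\phi_t(x)$, and it equals $h$ on $\gamma$. We conclude that
\begin{equation}\label{eq:sync}
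\forall t\ge0:\quad P_s(\phi_t(x))=P_s(\phi_{t+sN(t)}(p))
\end{equation}
for $s=s_*$, and for uncountably many other $s$ with $P_s$ as close to $P_*$ as we wish.

\textit{Step 3: the case $h(p)\notin V_0$.}
Let $T_*$ be the minimal period of $t\mapsto P_*(\phi_t(p))$. Points of this curve whose parameters differ by $T_*/2$ are at least some distance $\eta>0$ apart. Take $s\ne s_*$ with $\sup_{\A_h}\|P_s-P_*\|<\eta/2$. By \eqref{eq:sync},
\[
\|P_*(\phi_{t+sN(t)}(p))-P_*(\phi_{t+s_*N(t)}(p))\|<\eta
\]
for all $t\geq 0$. This fails when $|s-s_*|N(t)=T_*/2$.

\textit{Step 4: the case $h(p)\in V_0$.}
Now the forward orbit of $x$ lies in a single fiber of $P_s$, so $\D P_s$ annihilates $h$ along it. The derivative at $x$ of the time-$(t+sN(t))$ map of $h_s$ agrees with $\D\phi_t(x)$ modulo $h$. Fix an exponent $\lambda$ of $H_0$; it is nonzero by hyperbolicity. Let $\zeta_s$ be a complex eigencovector of the generator $G$ belonging to $P_s$, with eigenvalue $\alpha_s$ of real part $\lambda$. The covector $\xi_s:=\zeta_s\,\D P_s(x)$ then satisfies
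\[
\xi_s\,\D\phi_t(x)^{-1}=e^{-\alpha_s(t+sN(t))}\,\zeta_s\,\D P_s(\phi_t(x)).
\]
By compactness of $\A_h$, the norm of the right side is comparable to $e^{-\lambda(t+sN(t))}$, with constants independent of $t$. Since $N(t)\to\infty$, different $s$ give different orders of growth. So infinitely many $\xi_s$ are linearly independent in an $n$-dimensional space, which is impossible.
\end{proof}

\subsection{Slow directions cannot be discarded}
For long periodic orbits the angles between blocks can be much smaller than $\varepsilon$. We therefore cannot predict which invariant subspace will be $V_0$, and the next proof uses one perturbation to deal with all candidates.

\begin{Prop}\label{prop:local}
Let $P$ be $\C^1$-persistent, let $\varepsilon\le1/10$, and let $\|h-f\|_{\C^1(K)}<\delta(\varepsilon)$. Every simple critical element $\gamma$ of $h$ satisfies one of the following.
\begin{enumerate}
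\item[(I)] Its $d$ smallest exponents are negative and strictly smaller than the others. The corresponding invariant bundle $E^{ss}$ satisfies $\gap(E^{ss},\Ver)\le\varepsilon$ along $\gamma$.
\item[(II)] It is periodic, $\dim E^s=d-1$, and there is a nonzero invariant subbundle $E^+\subseteq E^u$ with $\gap(\R h\oplus E^+,\R h\oplus E^s)\le4\varepsilon$ along $\gamma$.
\end{enumerate}
\end{Prop}

\begin{proof}
If $\gamma$ is periodic with $\dim E^s=d-1$, then (I) is impossible and $\dim E^u=k$. In that case let $E^+$ be a block of greatest modulus, transported along $\gamma$, and fix arbitrary $p\in\gamma$ and $0\ne u^+\in E^+_p$. To obtain (II) it suffices to bound the gap for the line through $h(p)+u^+$.

The conclusions involve only the $1$-jet of $h$ along $\gamma$, so by Lemma \ref{lem:linear} we may assume that $\gamma$ is linear. By hyperbolicity it has a compact neighborhood $U$ in which it is the maximal invariant set of every $\C^1$-nearby field equal to $h$ near $\gamma$.

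\textit{Step 1: perturbing along a half-orbit.}
Let $E$ be a block of modulus $\rho<1$, and let $z\in E$ with $0<|z|\le r$. For $t\ge0$ put
\[
z(t):=\phi_t(\chi(z)),\qquad J(t):=\D\phi_t(\chi(z))\,\D\chi_z .
\]
Then $J(jT+\theta)=\D\phi_\theta(\chi(L^jz))\,\D\chi_{L^jz}\,L^j$. For small $r$ it follows that $z(t)\in\inter U$ is close to $\phi_t(p)$, and that $J(t)\D\phi_t(p)^{-1}$ is close to the identity in the ambient Euclidean space, uniformly in $t\ge0$.

Let $X:\T_p\B\to E$ be linear, and suppose it annihilates $\D\chi_z^{-1}h(\chi(z))$ and all blocks of modulus less than $\rho$. Then $J(t)XJ(t)^{-1}$ is bounded for $t\ge0$ and annihilates $h(z(t))$. Let $\Lambda$ be a smooth nonincreasing function, constant near $0$ and zero for large $t$. We can prescribe $\Lambda(0)>0$ and still make $|\Lambda'|$ as small as we wish. By Lemma \ref{lem:franks}, an arbitrarily $\C^1$-small perturbation supported in $U\setminus\gamma$ keeps the trajectory $z(t)$ and adds $\Lambda'JXJ^{-1}$ to $\D h$ along it. The solutions of the new variational equation are
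\[
J(t)\,e^{\Lambda(t)X}v,\qquad v\in\T_p\B .
\]
We can do this simultaneously on finitely many disjoint half-orbits, including backward half-orbits in unstable blocks.

Suppose the perturbed field has an $\varepsilon$-close reduction $P'$, and that $v\neq0$ satisfies $L^jv\in\ker\D R_{L^jz}$ for large $j$. Then the solution above lies in $\ker\D P'$ for all $t\ge0$. Compare $\ker\D P'$ with the continuous bundle $\Ver$ at $z(t)$ and at $\phi_t(p)$. For $r$ small, independently of $X$, $\Lambda$, and $P'$, we obtain
\begin{equation}\label{eq:star}
\forall t\ge0:\quad\gap\left(\R\,\D\phi_t(p)e^{\Lambda(t)X}v,\ \D\phi_t(p)V_0\right)\le3\varepsilon .
\end{equation}

\textit{Step 2: the perturbations used.}

(A) For each stable block $E$, of modulus $\rho$, choose nonzero $u,z\in E$ with $|z|\le r$. Choose a covector $\ell$ which is nonzero on each stable block other than $E$ of modulus at least $\rho$, and zero on all remaining blocks. Perturb along the half-orbit of $z$ with $X=u\otimes\ell$, and along that of $-z$ with $X=-u\otimes\ell$. Use the same $\Lambda$ for both, with $\Lambda(0)$ large.

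(B) Let $\gamma$ be periodic, and suppose we are given a stable block $E$ of modulus $\rho$, a target $0\ne u_*\in E$, and a tolerance. Choose a fine finite net $z_1,\dots,z_q$ in the annulus $\{z\in E: r\rho/e\le|z|\le r\}$, on distinct $L$-orbits. Perturb along each with $X=\pi_E$, with $|\Lambda'|\le1/T$, and with $re^{\Lambda(0)}|\log\rho|/T\ge|u_*|$. Then for \textit{every} conformal $G:E\to E$ with factor at least $|\log\rho|/T$,
\begin{equation}\label{eq:net}
-Ge^{\Lambda(jT)}L^jz_l\ \text{ is within the tolerance of $u_*$ for some $j\geq 0$ and $l$.}
\end{equation}
To see this, note that the conformal maps $S_j:=-Ge^{\Lambda(jT)}L^j|_E$ have factors which start at or above $|u_*|/r$ and tend to zero, with consecutive ratios at least $\rho/e$. So some $S_j^{-1}u_*$ lies in the annulus. For that $j$ we have $\|S_j\|\le e|u_*|/(r\rho)$, so the required mesh does not depend on $G$.

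We use (B) once for each invariant $d$-plane $V_0$ with $h(p)\in V_0\subsetneq\R h(p)\oplus E^s$. We take $E$ of least modulus among the blocks outside $V_0$, and we choose $u_*$ and the tolerance so that
\begin{equation}\label{eq:far}
\gap\big((V_0\cap E^s)\oplus\R(h(p)+u),\ V_0\big)>\tfrac12
\end{equation}
for all $u$ within the tolerance of $u_*$. This is possible because $h(p)$ and any nonzero vector of $E$ are independent modulo $V_0\cap E^s$. If $\dim E^s=d-1$, we also use (B) in backward time, with $E=E^+_p$ and $u_*=u^+$.

\textit{Step 3: identifying $V_0$.}
Make all these perturbations and then apply Lemma \ref{lem:unstable}, staying within $\delta(\varepsilon)$ of $f$. The resulting field has an $\varepsilon$-close reduction, and its $V_0$ lies in $\R h(p)\oplus E^s$. Let $E\subseteq H_0$ be a block of least modulus $\rho$, chosen as in Step 2 where applicable. There are three cases.

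\textit{Case $V_0\subseteq E^s$.} If all moduli in $V_0$ are less than $\rho$, then (I) holds with $E^{ss}=\ker\D P'|_\gamma$. Otherwise $\rho<1$, and the covector $\ell$ from (A) is nonzero on $V_0$. Put $V_1:=V_0\cap\ker\ell$ and choose $v\in V_0$ with $\ell(v)=1$. By Lemma \ref{lem:rigid} and \eqref{eq:star}, both planes
\[
\D\phi_t(p)\big(V_1\oplus\R(v\pm\Lambda(t)u)\big)
\]
have gap at most $3\varepsilon$ from $\D\phi_t(p)V_0$. Work modulo their common hyperplane $\D\phi_t(p)V_1$. The angle between the images of $v\pm\Lambda(t)u$ and $v$ has sine at most $3\varepsilon$. It is continuous in $t$ and zero for large $t$, so it is less than $\pi/6$ at $t=0$, for both signs. But $u\notin V_0$, so $v+\Lambda(0)u$ and $v-\Lambda(0)u$ are almost opposite modulo $V_1$ when $\Lambda(0)$ is large. One choice of $\Lambda(0)$ gives this contradiction for all of the finitely many candidates $V_0$.

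\textit{Case $0\ne h(p)\in V_0\subsetneq\R h(p)\oplus E^s$.} By Lemma \ref{lem:rigid}, we may apply \eqref{eq:star} along $z_l$ to all nonzero vectors of $(V_0\cap E^s)\oplus\R(h(p)-Gz_l)$. At $t=jT$ this shows that
\[
(V_0\cap E^s)\oplus\R\big(h(p)-Ge^{\Lambda(jT)}L^jz_l\big)
\]
has gap at most $3\varepsilon$ from $V_0$. This contradicts \eqref{eq:net} and \eqref{eq:far}.

\textit{Case $0\ne h(p)\in V_0=\R h(p)\oplus E^s$.} Here $\dim E^s=d-1$. Use the second part of Lemma \ref{lem:rigid} for $E^+_p$, together with \eqref{eq:star} and \eqref{eq:net} in backward time. For a small tolerance they give $\gap(\R(h(p)+u^+),V_0)\le4\varepsilon$. This proves (II).
\end{proof}

\section{Contraction and domination on the attractor}\label{sec:uniform}

Throughout this section $P$ is $\C^1$-persistent. Fix $a>0$ such that $\|\D\phi^h_t\|\le e^{a|t|}$ along orbit segments in $K$ for all $h$ near $f$. Away from equilibria put $\Nor:=h^\perp\cong\T\B/\R h$. Let $\Psi_t$ be the \concept{linear Poincar\'e flow} induced on $\Nor$; it obeys the same bound. We write $\langle\cdot\rangle_\gamma$ for the time average over a periodic orbit $\gamma$.

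By Lemma \ref{lem:franks}, any smooth change of size at most $\kappa$ in the generator of $\Psi$ along $\gamma$ is produced by a perturbation of $h$ of $\C^1$ size at most $4\kappa$. Let $W\subseteq\Nor|_\gamma$ be an invariant subbundle. A change that is block diagonal for $W\oplus W^\perp$ keeps $W$ invariant, and it modifies the flows on $W$ and on $\Nor/W$ independently.

\subsection{A spectral gap at every critical element}

\begin{Prop}\label{prop:gap}
There is $\delta_1>0$ such that, for every critical element $\gamma$ of every smooth $h$ with $\|h-f\|_{\C^1(K)}<\delta_1$, the $d$ smallest exponents are negative and strictly smaller than the others. The corresponding bundle $E^{ss}$ satisfies $\sup_\gamma\gap(E^{ss},\Ver)\to0$ as $h\to f$, uniformly in $\gamma$.
\end{Prop}

\begin{proof}
We first exclude alternative (II). Put $\delta_0:=\delta(1/10)$ and $\kappa:=\delta_0/20$. Let $\|h-f\|_{\C^1(K)}<\delta_0/2$, and let $\gamma$ be a simple periodic orbit with $\dim E^s=d-1$. Let $W$ be the projection of $E^s$ to $\Nor$. All $k$ exponents on $\Nor/W$ are positive.

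Suppose $d>1$. No change of size $2\kappa$ on $W$ can create a positive exponent there. Otherwise Lemma \ref{lem:simple} would give a simple periodic orbit with more than $k$ positive exponents, contrary to Proposition \ref{prop:local}. Apply Lemma \ref{lem:attain} to $W$ with weights $(1,0)$ and $\eta=\kappa/2$, and then add $\kappa I$ to the generator on $W$. We obtain
\[
\langle\log\|\Psi_\tau|_W\|\rangle_\gamma\le-\kappa\tau/2<-\log2
\]
for a large $\tau$ independent of $h$ and $\gamma$.

Choose $\varepsilon\le\min\{1/10,e^{-2a\tau}/4\}$ and put $\delta_1:=\min\{\delta_0/2,\delta(\varepsilon)\}$. Suppose (II) holds with this $\varepsilon$, and let $W^+$ be the projection of $E^+$ to $\Nor$. Every unit vector of $W^+$ is within $e^{-2a\tau}$ of $W$. For $d=1$ this is absurd for any $\tau>0$, since $W=0$. For $d>1$ it gives
\[
\|\Psi_\tau|_{W^+}\|\le\|\Psi_\tau|_W\|+e^{-a\tau}\le2\|\Psi_\tau|_W\|
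\]
along $\gamma$. Then $W^+$ is contracted, which is also absurd. So within $\delta_1$ of $f$, every simple critical element satisfies (I).

By Lemma \ref{lem:simple}, any critical element can be made simple while all of its exponents, except that of the flow direction, increase by the same arbitrarily small amount. The strict inequalities therefore hold for it too. The statement about $E^{ss}$ follows from (I) and the continuity of spectral subspaces.
\end{proof}

Let $\beta(\gamma)$ be the largest exponent on $E^{ss}$. Let $\lambda_-(\gamma)$ and $\lambda_+(\gamma)$ be the least and greatest exponents on $\T\B/E^{ss}$. Proposition \ref{prop:gap} says that $\beta<\min\{0,\lambda_-\}$.

\subsection{From critical elements to uniform estimates}

\begin{Prop}\label{prop:transfer}
Let $i\ge0$ be an integer and let $0<\delta_2\le\delta_1$. Suppose that $\beta+i\lambda_+\le\lambda_-$ at every critical element of every smooth $h$ with $\|h-f\|_{\C^1(K)}<\delta_2$. Then \eqref{eq:contract} holds, and \eqref{eq:bunch} holds for this $i$. In particular, $\C^1$-persistence implies \eqref{eq:contract} and domination.
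\end{Prop}

\begin{proof}
Let $\mu$ be an ergodic measure of $f$ on $\A$. Let $\beta(\mu)$ be its largest Lyapunov exponent on $\Ver$, and let $\lambda_\pm(\mu)$ be its extreme exponents on $\T\B/\Ver$. The logarithms of the left sides of \eqref{eq:contract} and \eqref{eq:bunch} are continuous and subadditive. By (Q2) of Appendix \ref{app:quoted}, it suffices to prove
\begin{equation}\label{eq:mu}
\beta(\mu)<0,\qquad\beta(\mu)+i\lambda_+(\mu)<\lambda_-(\mu).
\end{equation}
Put $\kappa:=\delta_2/20$. Consider a continuous path of perturbations, within $\delta_1$ of $f$, which keeps a critical element and its original bundle $E^{ss}$ invariant. This bundle carries the $d$ smallest exponents along the whole path, because the gap in Proposition \ref{prop:gap} never closes. The same holds for its projection to $\Nor$, if that is what is kept invariant.

\textit{Step 1: equilibria.}
If $\mu$ is supported at an equilibrium $p$, then $E^{ss}=\Ver_p$ by Proposition \ref{prop:gap}. Add to $\D f(p)$ the orthogonal projection onto $\Ver_p$, multiplied by a factor increasing from $0$ to $\kappa$. This raises $\beta$ by $\kappa$ and does not change $\lambda_\pm$, which proves \eqref{eq:mu}.

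\textit{Step 2: averages over periodic orbits.}
Otherwise, (Q1) gives smooth fields $h_l\to f$ with periodic orbits $\gamma_l$ whose invariant probability measures converge weakly to $\mu$. Let $W_l$ be the projection to $\Nor$ of the bundle $E^{ss}_l$ of $\gamma_l$, and let $\bar\Psi$ be the flow on $\Nor/W_l$. If $q_\pm$ are the extreme exponents of $\bar\Psi$, then $\lambda_+=\max\{0,q_+\}$ and $\lambda_-=\min\{0,q_-\}$. The hypothesis therefore gives
\[
\beta+i'q_+-jq_-\le0\qquad\text{for all }(i',j)\in\{0,i\}\times\{0,1\},
\]
both for $\gamma_l$ and for its perturbations. If $k=1$, the quotient is zero and we use only $(i',j)=(0,0)$.

Apply Lemma \ref{lem:attain} with $\eta=\kappa/4$, to $W_l$ with weights $(1,0)$ and to $\Nor/W_l$ with weights $(i',j)$. Then add $\kappa I$ to the generator on $W_l$. For a fixed large $\tau$ and all large $l$ we obtain
\begin{equation}\label{eq:avg}
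\left\langle\log\|\Psi_\tau|_{W_l}\|+i'\log\|\bar\Psi_\tau\|+j\log\|\bar\Psi_\tau^{-1}\|\right\rangle_{\gamma_l}\le-\kappa\tau/2 .
\end{equation}
To take limits, use Skorokhod's representation theorem to choose random points $p_l$, distributed as the time averages on $\gamma_l$, which converge almost surely to a point $x$ with law $\mu$. Almost surely $f(x)\neq0$, and $E^{ss}_l(p_l)\to\Ver_x$ by Proposition \ref{prop:gap}. All functions averaged below are bounded uniformly in $l$.

\textit{Step 3: the flow direction is not vertical.}
The condition $f(x)\in\Ver_x$ is invariant. Suppose it holds $\mu$-almost everywhere. Then $Z:=\Ver\cap f^\perp$ is $\Psi$-invariant of rank $d-1$. For large $l$, the space $E^{ss}_l(p_l)\cap h_l(p_l)^\perp$ is a hyperplane of $W_l(p_l)$, and it converges to $Z_x$. The Jacobian of a linear map is at most its norm times its Jacobian on any hyperplane. Fatou's lemma thus gives
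\[
\liminf_l\left\langle\log\|\Psi_\tau|_{W_l}\|-\log\Jac(\Psi_\tau|_{W_l})\right\rangle_{\gamma_l}\ge-\int\log\Jac(\Psi_\tau|_Z)\,d\mu .
\]
On the other hand, $W_l$ and $E^{ss}_l$ have the same exponents, so
\[
\langle\log\Jac(\Psi_\tau|_{W_l})\rangle_{\gamma_l}=\langle\log\Jac(\D\phi^{h_l}_\tau|_{E^{ss}_l})\rangle_{\gamma_l}\longrightarrow\int\log\Jac(\D\phi_\tau|_\Ver)\,d\mu .
\]
The last two integrals are equal, because their integrands differ by the bounded coboundary $\log\|f\circ\phi_\tau\|-\log\|f\|$. Hence $\liminf_l\langle\log\|\Psi_\tau|_{W_l}\|\rangle_{\gamma_l}\ge0$, contradicting \eqref{eq:avg} for $(i',j)=(0,0)$.

\textit{Step 4: the limit.}
By ergodicity, $f(x)\notin\Ver_x$ almost everywhere. So $W_l(p_l)$ converges to the projection $W_x$ of $\Ver_x$ to $\Nor_x$. By bounded convergence, \eqref{eq:avg} holds with $W$ and $\mu$ in place of $W_l$ and $\gamma_l$.

The Lyapunov spectrum of an integrable cocycle is the union, with multiplicity, of the spectra on a measurable invariant subbundle and on the quotient. The line bundles $\R f$ and $(\Ver\oplus\R f)/\Ver$ have invariant nonzero sections, so their exponents vanish by recurrence. It follows that $W$ and $\Ver$ have the same spectrum, and that the spectrum of $\T\B/\Ver$ is that of $\Nor/W$ together with one zero. By subadditivity, the extreme exponents $q_\pm(\mu)$ of $\Nor/W$ satisfy
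\[
\beta(\mu)+i'q_+(\mu)-jq_-(\mu)\le-\kappa/2
\]
for each pair $(i',j)$. Together these inequalities give \eqref{eq:mu}.
\end{proof}

\section{Bunching and robustness of the reduction}\label{sec:bunching}

\subsection{Consequences of contraction and domination}\label{sec:graph}
In this subsection assume \eqref{eq:contract} and domination. Choose $\tau$ so that both left sides are less than $1/4$ at $t=\tau$. This remains true on the trapping region $K_0:=\phi_{t_0}(K)$ for large $t_0$. For $h$ near $f$, the region $K_0$ is still trapping and absorbs $K$.

We recall the standard graph transform. Write $d$-planes near $\Ver_x$ as graphs of maps $\Ver_x\to\Ver_x^\perp$. Pullback by $\D\phi_\tau(x)$ fixes the zero map, and its derivative there has norm at most $\|\D\phi_\tau|_{\Ver_x}\|\,\|\D\psi_\tau(P(x))^{-1}\|$. So for $h$ near $f$, pullback by $\D\phi^h_\tau$ preserves balls of a fixed small radius and contracts them by $1/2$. This gives a continuous invariant plane field $E^h$ on $K_0$ with the following properties.
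\begin{enumerate}
\item[(G1)] $E^h\to\Ver$ uniformly as $h\to f$. Hence $E^h$ is contracted and dominated on $K_0$, with constants independent of $h$.
\item[(G2)] There is $\varepsilon_1>0$ such that $E^h$ is the only invariant $d$-plane field, along any forward orbit in $K_0$, whose gap from $\Ver$ is at most $\varepsilon_1$.
\item[(G3)] $E^h_x$ is determined up to $O(2^{-j})$ by the $1$-jet of $h$ along $\{\phi^h_t(x):0\le t\le j\tau\}$.
\end{enumerate}
The forward graph transform gives a continuous invariant complement $E^c$ to $\Ver$ over $\A$. In particular, $\|\D\phi_t(x)\|\le C'\|\D\psi_t(P(x))\|$ for $x\in\A$ and $t\ge0$.

\begin{Lem}\label{lem:inj}
Trajectories starting in the same fiber converge to each other exponentially, and $P|_\A$ is injective.
\end{Lem}
\begin{proof}
Join two points of a fiber by a $\C^1$ path in that fiber. The path eventually enters $K_0$, after which its length decays exponentially.

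The set $\Delta:=\{(x,y)\in\A^2:P(x)=P(y)\}$ is compact and invariant, and we have just seen that its diagonal attracts every point. The diagonal is also Lyapunov stable in $\Delta$, since nearby points of $\A$ in one fiber are joined by a short path in that fiber. It therefore attracts the compact set $\Delta$ uniformly. Since $\Delta$ is invariant, it equals its diagonal.
\end{proof}

\subsection{Bunching is necessary}

\begin{Prop}\label{prop:bunch}
Let $P$ be $\C^m$-persistent, $1\le m\le\infty$. There is $\delta_2>0$ such that $\beta+i\lambda_+\le\lambda_-$ for every integer $0\le i\le m$, at every critical element of every smooth $h$ with $\|h-f\|_{\C^1(K)}<\delta_2$.
\end{Prop}

\begin{proof}
By Proposition \ref{prop:transfer}, the assumptions of \S\ref{sec:graph} hold. Choose $\delta_2\le\min\{\delta_1,\delta(\varepsilon_1)\}$ so small that $E^h$ is defined and $\gap(E^{ss},\Ver)\le\varepsilon_1$ along critical elements. By (G2), every $h$ within $\delta_2$ of $f$ has a $\C^m$ reduction with kernel $E^h$ in $\inter K_0$, and $E^h=E^{ss}$ along critical elements.

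Suppose $\beta+i\lambda_+>\lambda_-$ at $\gamma$. Since $\beta<\lambda_-$, we have $\lambda_+>0$ and
\[
0<\vartheta:=(\lambda_--\beta)/\lambda_+<i .
\]
After small perturbations, we may assume that $\gamma$ is simple and linear and that $\vartheta$ is not an integer. We have $V_0=E^{ss}_p$. Choose blocks $E_\beta\subseteq V_0$ and $E_-,E_+\subseteq H_0$ with exponents $\beta,\lambda_-,\lambda_+$, and write $\pi_-:=\pi_{E_-}$. We allow $E_-=E_+$ and $E_-=\R h(p)$.

Take a small nonzero $z\in E_+$. In the chart, $E^h_{\chi(z)}$ is the graph of a map $\Gamma:V_0\to H_0$. We can arrange that
\begin{equation}\label{eq:slope}
\pi_-\Gamma|_{E_\beta}\ne0 .
\end{equation}
Indeed, suppose this fails. Let $X:\T_p\B\to E_-$ be nonzero on $E_\beta$ and zero on all other blocks. Use the formula of Step 1 in Proposition \ref{prop:local} along a short forward arc starting at $\chi(z)$, with $\Lambda(0)>0$ small. The orbit of $\chi(z)$ is not periodic. So as the supporting tube becomes thinner, the time for which the forward orbit of the arc's endpoint avoids it tends to infinity. By (G3), the new $\Gamma$ converges to $\Gamma+\Lambda(0)X|_{V_0}$, and \eqref{eq:slope} follows. A thin tube also avoids $\gamma$ and the backward orbit of $\chi(z)$.

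Let $R$ be the map \eqref{eq:R} for a $\C^m$ reduction of the new field with kernel $E^h$. Property \eqref{eq:slope} is preserved when $z$ is replaced by $L^{-j}z$, so we may take $z$ well inside the domain of $R$. Since $\D R_z$ is the identity on $H_0$, it equals $-\Gamma$ on $V_0$. Choose a small $y\in E_\beta$ with $\pi_-\D R_zy\ne0$, and consider the $\C^i$ function
\[
g(s):=\pi_-\left[R(sz+y)-R(sz)\right],\qquad |s|\le1.
\]
Put $s_j:=e^{-jT\lambda_+}$. There is a sequence $j\to\infty$ along which $L^js_jz\to z$ and $e^{-jT\beta}L^jy\to y$. The first $j$ iterates of $s_jz+y$ and $s_jz$ stay in the domain of $R$. Along this sequence, \eqref{eq:R} gives
\begin{align*}
|g(s_j)|&=e^{-jT\lambda_-}\left|\pi_-\left[R(L^js_jz+L^jy)-R(L^js_jz)\right]\right|\\
&=s_j^{\vartheta}\left(|\pi_-\D R_zy|+o(1)\right).
\end{align*}
By Taylor's theorem, as $s\downarrow0$ the function $|g(s)|$ is either $O(s^i)$ or comparable to an integer power of $s$. Both are impossible, since $\vartheta<i$ is not an integer.
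\end{proof}

\subsection{The rate conditions are sufficient}

\begin{Prop}\label{prop:suff}
Let $m<\infty$, and suppose that \eqref{eq:contract} holds and that \eqref{eq:bunch} holds for $i\in\{0,m\}$. Then $P$ is $\C^m$-persistent. The reductions $P'$ can be chosen to take values in $\M$ and to converge uniformly to $P$ as $h\to f$.
\end{Prop}

\begin{proof}
By bunching, we can take $\tau$ large and all neighborhoods in \S\ref{sec:graph} small, so that the Lipschitz constant of the graph transform over $x$, multiplied by $\max\{1,\|\D\phi^h_\tau(x)\|^m\}$, is less than $1/2$ on $K_0$. By (Q3), $E^h$ is $\C^m$ on $\inter K_0$. The Lie bracket modulo $E^h$ defines a continuous invariant tensor $\Omega:E^h\times E^h\to\T\B/E^h$. Invariance bounds $\|\Omega_x\|$ by a constant times $\|\D\phi^h_t|_{E^h_x}\|^2$ times the norm of the inverse of the quotient map. This tends to zero by (G1). So $E^h$ is tangent to a $\C^m$ foliation. The forward flow stretches leafwise paths in $K_0$ by at most a constant $C_1\ge1$ independent of $h$.

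It remains to label the leaves. Cover $\A$ by finitely many product charts in $K_0$ in which $P$ is a coordinate projection. In these charts the leaves are graphs over the fiber coordinates, with slopes tending to zero as $h\to f$. Fix $r>0$ so that each ball of radius $(2C_1+4)r$ centered on $\A$ lies well inside one chart.

By Lemma \ref{lem:inj}, $(P|_\A)^{-1}$ is a continuous section over $P(\A)$. Approximate it by a smooth map, and correct the result to a section by sliding along discs transverse to the fibers. This gives a $\C^m$ section $\sigma$ over a compact neighborhood of $P(\A)$ such that each $x\in\A$ is joined to $\sigma(P(x))$ by a path of length less than $r$ in its fiber. Let $\Sigma$ be the image of $\sigma$. For a sufficiently small trapping region $K_1$ and $h$ sufficiently near $f$:
\begin{enumerate}
\item each $x\in K_1$ is joined to an interior point $e(x)$ of $\Sigma$ by a leafwise path of length less than $r$;
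\item no leafwise path of length at most $(2C_1+2)r$ joins $e(x)$ to a different point of $\Sigma$.
\end{enumerate}
The first property follows from transversality. The second holds because $\sigma$ has a fixed Lipschitz constant in each chart, while the slopes of the leaves tend to zero.

Thus $Q:=P\circ e$ is a $\C^m$ submersion on $\inter K_1$ with kernel $E^h$. If $Q(x)=Q(y)$ and $t\ge0$, then $e(\phi^h_t(x))$ and $e(\phi^h_t(y))$ are joined by a leafwise path of length at most $(2C_1+2)r$, so they coincide. Fix $t_1$ with $\phi_{t_1}(K)\subset\inter K_1$ and put
\[
P':=\psi_{-t_1}\circ Q\circ\phi^h_{t_1}.
\]
This is a $\C^m$ reduction of $h$, and it equals $P$ when $h=f$. By (G1), $P'\to P$ and $\ker\D P'\to\Ver$ uniformly as $h\to f$.
\end{proof}

\subsection{Proofs of the results of \S\ref{sec:results}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{th:main}]
Necessity follows from Propositions \ref{prop:transfer} and \ref{prop:bunch}. Sufficiency is Proposition \ref{prop:suff}. The last assertion is Lemma \ref{lem:inj}.
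\end{proof}

\begin{proof}[Proof of Theorem \ref{th:compact}]
If $P$ is the phase map of an $m$-center bunched NAIM, then $\Ver|_\A$ is the stable bundle and $\D P$ conjugates $\D\phi_t|_{\T\A}$ to $\D\psi_t$. So Theorem \ref{th:main} applies.

Conversely, let $P$ be $\C^m$-persistent. Since $P$ is open and $\M$ is compact, some compact subset of $\B$ maps onto $\M$. So do its forward images, which approach $\A$. Hence $P(\A)=\M$, and $P|_\A$ is a homeomorphism onto $\M$ by Lemma \ref{lem:inj}.

The splitting $\T\B|_\A=\Ver\oplus E^c$ is partially hyperbolic. The local fibers of $P$ through points of $\A$ form an invariant family of discs tangent to $\Ver$. By the uniqueness in the strong stable manifold theorem \cite{HPS}, they are the local strong stable manifolds. Every point of the fiber of $x\in\A$, and every point of its strong stable manifold, is eventually carried into the local disc through $\phi_t(x)$. So these two sets coincide, and each meets $\A$ only at $x$.

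By (Q4) applied to $\phi_{-1}$, the set $\A$ lies in the interior of a $k$-dimensional $\C^1$ submanifold tangent to $E^c$ along $\A$. By invariance of domain, $\A$ is open in this submanifold. Thus $\A$ is a $\C^1$ manifold with $\T\A=E^c$, and $P|_\A$ is a $\C^1$ diffeomorphism. Inequalities \eqref{eq:contract} and \eqref{eq:bunch} now say that $\A$ is an $m$-center bunched NAIM.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:infty}]
Let $P$ be $\C^\infty$-persistent. Theorem \ref{th:main} gives \eqref{eq:contract} and domination. Letting $i\to\infty$ in Proposition \ref{prop:bunch} shows that no critical element of a field within $\delta_2$ of $f$ has a positive exponent. Put $\kappa:=\delta_2/20$. Adding $\kappa I$ to $\D f$ shows that each equilibrium of $f$ is a hyperbolic sink. Applying Lemma \ref{lem:attain} to all of $\Nor$ and adding $\kappa I$ gives $\langle\log\|\Psi_\tau\|\rangle_\gamma\le-\kappa\tau/2$ for all periodic orbits of nearby fields. By (Q1), the same bound holds for every ergodic measure of $f$ not supported at an equilibrium.

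Let $Y\subseteq\A$ be a minimal set which is not an equilibrium. By (Q2), $\Psi$ is uniformly contracting over $Y$. Long Poincar\'e maps along orbits in $Y$ therefore contract transverse discs of a fixed radius. A sufficiently late and close return maps such a disc into itself, so $Y$ is a hyperbolic attracting periodic orbit. Thus all minimal sets are asymptotically stable. The $\alpha$-limit set of any $x\in\A$ contains one of them, and by stability $x$ belongs to it. The basins of the minimal sets are disjoint open sets covering the connected manifold $\B$, so there is exactly one.

Conversely, suppose that $\A$ is a hyperbolic attracting critical element and that \eqref{eq:contract} and domination hold. For $h$ near $f$, the attractor in $K$ is again such an element, so $\|\D\phi^h_t\|$ is bounded on $K$ for $t\ge0$. Applying (Q3) to high iterates of the graph transform shows that $E^h$ is $\C^r$ for every $r$. The construction in Proposition \ref{prop:suff} then gives smooth reductions. The statement about compact $\M$ follows from Theorem \ref{th:compact}, since $k>0$.
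\end{proof}

\begin{proof}[Proof of Corollaries \ref{co:proper} and \ref{co:chain}]
If $P$ is proper, then $P^{-1}(P(\A))$ is compact and invariant, so it lies in $\A$. Since $d>0$, the map $P|_\A$ is not injective. This proves Corollary \ref{co:proper}.

For a persistent reduction, domination on $K_0$ gives $\|\D\phi_tv\|/\|\D\phi_tw\|\to0$ whenever $x\in\B$, $v\in\Ver_x$, and $w\in\T_x\B\setminus\Ver_x$. If neither of $\ker\D P_1$ and $\ker\D P_2$ contained the other at some point, we would obtain a ratio which tends to zero together with its reciprocal. So $\ker\D P_2\subseteq\ker\D P_1$ everywhere. The fibers of $P_2$ are connected, which proves Corollary \ref{co:chain}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{An equilibrium point}\label{sec:ex-eq}
On $\R^2$ let $\dot x=-x$ and $\dot y=-\alpha y$, with $\alpha>1$. Both coordinates are reductions. The reduction $P=x$ is $\C^\infty$-persistent. The reduction $P=y$ violates domination, so it is not even $\C^1$-persistent.

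This example also shows that the topology on perturbations matters. Let $1<\alpha<2$, and let $h$ be $\C^2$-close to $f$. Let $p_h$ be its equilibrium and $n_h$ its nonlinear part there. Let $\ell_h$ be an eigencovector near $dy$, with eigenvalue $-\alpha_h$. Then
\[
P'(w):=\ell_h(w-p_h)+\int_0^\infty e^{\alpha_ht}\,\ell_h\big(n_h(\phi^h_t(w))\big)\,dt
\]
satisfies $P'\circ\phi^h_t=e^{-\alpha_ht}P'$. On $K$, the integrand and its derivative are $O(\|h-f\|_{\C^2}\,e^{-(2-\alpha)t/2})$, so $P'\to y$ in $\C^1$. Theorem \ref{th:main} is therefore false if only $\C^2$-small perturbations are allowed.

\subsection{A limit cycle}
On $S^1\times\R$ let $\dot\theta=1$ and $\dot y=-y$. The phase $P=\theta$ is $\C^\infty$-persistent. The amplitude $P=y$ is proper, so it is not $\C^1$-persistent.

\subsection{An invariant circle with two equilibria}
On $S^1\times\R$ let $\dot\theta=\sin\theta$ and $\dot y=-by$, with $b>0$ and $P=\theta$. The ergodic measures sit at the two equilibria, where $\beta=-b$ and $\lambda_-=\lambda_+=\pm1$. By Theorem \ref{th:main} and (Q2), $P$ is $\C^m$-persistent exactly when $b>\max\{1,m-1\}$.

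\subsection{An invariant sphere}
As in the sphere example of \cite{KR}, let the template be a rigid rotation of $S^2$. Take $\B=S^2\times\R$ with $\dot y=-y$, and let $P$ be the projection to $S^2$. Since $\psi_t$ is an isometry, $P$ is $\C^m$-persistent for every finite $m$. By Theorem \ref{th:infty}, it is not $\C^\infty$-persistent.

\section{Discussion}\label{sec:discussion}

Under the assumptions of \S\ref{sec:assumptions}, a designer who wants a compact template to remain an exact $\C^m$ reduction, in the sense of Definition \ref{def:persist}, has only one option. The template must be embedded as an $m$-center bunched NAIM and reached through its asymptotic phase. The invariant manifold, which \cite{KR} takes as its starting point, is here a consequence of robustness.

The theorems concern all smooth, $\C^1$-small perturbations of a dissipative flow. They do not classify reductions that persist under a restricted class of perturbations, such as those respecting a symmetry. By \S\ref{sec:ex-eq}, the answer is different for $\C^2$-small perturbations. Differentiability of the reductions is used in an essential way, so merely continuous semi-conjugacies are not covered.

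\appendix
\section{Perturbation lemmas}\label{app:pert}

The first lemma is a version for flows of Franks' lemma \cite{Fr}.

\begin{Lem}\label{lem:franks}
Let $\gamma$ be a critical element or a compact embedded orbit arc of a smooth field $h$. Let $F$ be a smooth field of endomorphisms of $\T\B|_\gamma$ with $Fh=0$ and $\|F\|\le\kappa$, vanishing near the endpoints in the case of an arc. There is a smooth vector field $g$, supported in any prescribed neighborhood of the support of $F$, such that $g=0$ and $\D g=F$ along $\gamma$ and $\|g\|_{\C^1}\le4\kappa$.
\end{Lem}
\begin{proof}
Choose a smooth $\zeta:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and supported in $[0,1)$, with $|\zeta'|\le2$. For $q\in\gamma$ and $w\perp h(q)$, let $g(\exp_qw)$ be the tangential projection of $\zeta(\|w\|/r)F_qw$. Then $g$ has the required $1$-jet, $\|g\|=O(r)$, and $\|\D g\|\le3\kappa+O(r)$. Take $r$ small.
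\end{proof}

A linear flow $\Phi$ can be precomposed with any $S$ near $I$ by a small change of its generator during one unit of time. To do so, take a smooth path $S(t)$ from $I$ to $S$, constant near its ends, and add $\Phi_t\,\dot S(t)S(t)^{-1}\Phi_t^{-1}$ to the generator. If $\|\Phi_t\|\le e^{a|t|}$, this change has size $O(e^{2a}\|S-I\|)$.

\begin{Lem}\label{lem:simple}
Any critical element can be made simple by an arbitrarily $\C^1$-small perturbation which preserves it and increases all of its exponents, other than that of the flow direction, by the same small amount.
\end{Lem}
\begin{proof}
For a periodic orbit, Lemma \ref{lem:franks} and the preceding remark realize any small change of the monodromy on $\Nor$. Put the monodromy in real Schur form, with equal real eigenvalues adjacent. A $2\times2$ diagonal block with a double real eigenvalue $r$ is a limit of blocks with eigenvalues $re^{\pm\sqrt{-1}\,\theta}$, $\theta\ne0$. The arguments of nonreal eigenvalues can be varied freely. So we can make the eigenvalues distinct without changing their moduli. Multiplying by a scalar slightly greater than $1$ then gives hyperbolicity. For an equilibrium, argue in the same way with $\D h(p)$, keeping real parts fixed and then adding a small multiple of $I$.
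\end{proof}

The last lemma is a form of Millionshchikov's method \cite{Mi}; compare \cite[Lemma II.5]{M82}. We need to control both ends of the spectrum at once.

\begin{Lem}\label{lem:attain}
Fix $a,\kappa,\eta>0$, an integer $n$, and weights $i,j\ge0$. For all sufficiently large $\tau$ the following holds. Let $\Phi$ be a smooth linear flow on a nonzero Euclidean bundle of rank at most $n$ over a periodic orbit of any period $T$, with $\|\Phi_t\|\le e^{a|t|}$. Then the generator of $\Phi$ has a smooth periodic perturbation of size at most $\kappa$ whose extreme exponents satisfy
\[
i\lambda_{\max}-j\lambda_{\min}\ge\tau^{-1}\langle F_\tau\rangle-\eta,\qquad\text{where }F_\tau:=i\log\|\Phi_\tau\|+j\log\|\Phi_\tau^{-1}\| .
\]
\end{Lem}
\begin{proof}
Let $\mathcal S$ be a closed ball of invertible matrices about $I$, small enough that each $S\in\mathcal S$ can be inserted as above by a change of size $\kappa$. There is $c_0\in(0,1)$ such that, for any nonzero matrices $X,Y,X',Y'$, some $S\in\mathcal S$ satisfies
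\[
\|XSY\|\ge c_0\|X\|\|Y\|,\qquad\|X'S^{-1}Y'\|\ge c_0\|X'\|\|Y'\|,
\]
and some $S\in\mathcal S$ satisfies
\[
|\tr(XS)|\ge c_0\|X\|,\qquad|\tr(S^{-1}X')|\ge c_0\|X'\| .
\]
Indeed, the expressions inside the norms and absolute values on the left are analytic in $S$ and not identically zero. Each pair is therefore simultaneously nonzero somewhere in $\mathcal S$. Compactness of the unit spheres gives a uniform $c_0$.

Choose $\tau_0\ge1$ with $(i+j)|\log c_0|/\tau_0<\eta/4$. Suppose first that $T\ge T_0$, where $T_0$ is large, and put $q:=\lfloor T/\tau_0\rfloor$. Choose the starting point so that the sum of $F_{\tau_0}$ over $q$ consecutive segments is at least $q\langle F_{\tau_0}\rangle$. Lengthen the last segment to complete the period, and let $A_1,\dots,A_q$ be the transition maps.

Put $\Pi_1:=A_1$ and $\Pi_l:=A_lS_l\Pi_{l-1}$, choosing $S_l\in\mathcal S$ so that
\[
\|\Pi_l^{\pm1}\|\ge c_0\|A_l^{\pm1}\|\,\|\Pi_{l-1}^{\pm1}\|
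\]
for both signs. Finally choose $S_1\in\mathcal S$ with $|\tr((\Pi_qS_1)^{\pm1})|\ge c_0\|\Pi_q^{\pm1}\|$. Inserting $S_l$ at the start of the $l$th segment gives the monodromy $\Pi_qS_1$. The spectral radius is at least $|\tr|/n$, so
\[
T(i\lambda_{\max}-j\lambda_{\min})\ge q\langle F_{\tau_0}\rangle-(i+j)\left(q|\log c_0|+a\tau_0+\log n\right).
\]
For large $T_0$ this gives $i\lambda_{\max}-j\lambda_{\min}\ge\tau_0^{-1}\langle F_{\tau_0}\rangle-\eta/2$. By subadditivity, $\tau^{-1}\langle F_\tau\rangle\le\tau_0^{-1}\langle F_{\tau_0}\rangle+O(\tau_0/\tau)$ uniformly. This proves the claim for $T\ge T_0$.

If $T<T_0$, no perturbation is needed. Take a multiple of $T$ in $[T_0,2T_0]$, and let $\Pi$ be the corresponding monodromy at any point. Then $\|\Pi^{\pm1}\|\le e^{2aT_0}$. Unitary triangularization gives $\|\Pi^{\pm l}\|\le C_2\,l^n\varrho(\Pi^{\pm1})^l$ for $l\ge1$, where $\varrho$ is the spectral radius and $C_2$ is uniform. Hence $\tau^{-1}F_\tau\le i\lambda_{\max}-j\lambda_{\min}+O(\tau^{-1}\log\tau)$ uniformly.
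\end{proof}

\section{Quoted results}\label{app:quoted}

\paragraph{(Q1) The ergodic closing lemma for flows \cite{Wen}; see \cite[Lemma 3.8]{YZ}.}
Let $\mu$ be an ergodic probability measure of a $\C^1$ vector field $f$ on a closed manifold, not supported at an equilibrium. There are vector fields converging to $f$ in $\C^1$ with periodic orbits whose invariant probability measures converge weakly to $\mu$.

We apply this after extending $f|_K$ to a closed manifold. The periodic orbits eventually meet the trapping region $K$, so they lie in it. The fields may be taken smooth: first make the orbit hyperbolic by a $\C^1$-small perturbation, and then approximate.

\paragraph{(Q2) The semi-uniform subadditive ergodic theorem \cite{Sch,SS}.}
Let $F_t$, $t\ge0$, be a continuous family of functions on a compact invariant set with $F_{t+s}\le F_t\circ\phi_s+F_s$. If $\lim_{t\to\infty}t^{-1}\int F_t\,d\mu<0$ for every ergodic $\mu$, then $F_t\le C-ct$ for some $C,c>0$.

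\paragraph{(Q3) The $\C^r$ section theorem \cite[\S3]{HPS}.}
Let a $\C^r$ map of a disc bundle cover an overflowing $\C^r$ diffeomorphism $g$, with bounded derivatives. Let $\kappa_x$ be its Lipschitz constant on the fiber over $x$. If $\sup_x\kappa_x\max\{1,\|(\D g_x)^{-1}\|^r\}<1$, then its unique invariant section is $\C^r$.

We use it with $g=\phi^h_{-\tau}:\phi^h_\tau(K_0)\to K_0$, centering the discs at a smooth approximation of $\Ver$. This application is carried out in detail in \cite[\S4.2]{AM}.

\paragraph{(Q4) Center manifolds for compact sets \cite[Main Theorem]{BC}.}
Let a compact invariant set $Y$ of a $\C^1$ diffeomorphism have an invariant splitting $E^c\oplus E^{uu}$ in which $E^{uu}$ is uniformly expanded and dominates $E^c$. If the strong unstable manifold of each $x\in Y$ meets $Y$ only at $x$, then $Y$ lies in the interior of a $\C^1$ submanifold whose tangent space at each $x\in Y$ is $E^c_x$.

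\end{document}
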